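# A short convergence proof for an inexact penalty method with locally convex distance functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An underdetermined inverse problem can be treated by minimizing a strongly convex regularization term over the zeros of a distance functional. Hämmerling and Rieder proved that an inexact penalty method for this task, stopped by the discrepancy principle, converges in norm as the noise level tends to zero. They work in Hilbert spaces with a continuously differentiable, locally convex distance, search sets that do not change under small noise, and inner tolerances capped by the noise level. We give a short, self-contained proof of their theorem. One inequality shows that the final penalty parameter is at most of the order of the inverse noise level, and one compactness argument then identifies the limit. The proof needs no Lipschitz condition on the gradient of the regularization term, and it allows the penalty parameters to grow geometrically.

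*2020 Mathematics Subject Classification.* 65J20, 47A52.
*Key words and phrases.* Ill-posed problem, penalty method, discrepancy principle, local convexity.

## 1. Introduction

Let $F\colon D(F)\subset X\to Y$ be a possibly nonlinear and non-injective map between real Hilbert spaces. Suppose that

$$F(x)=y \tag{1}$$

is to be solved from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. The misfit is measured by a functional $d_y\colon X\to[0,\infty)$ whose zeros are the solutions of (1). Examples are the least-squares functional and the learned distances of [5]. A strongly convex functional $R$ selects one solution $x^+$ through

$$\min_{x\in D(F)}R(x)\quad\text{subject to}\quad d_y(x)=0. \tag{2}$$

Hämmerling and Rieder [6] approach (2) by computing almost stationary points $x_n^\delta$ of $R+v_nd_{y^\delta}$, where $v_n\to\infty$. They stop at the first index $N(\delta)$ at which the misfit is at most $\tau\delta$. Their main result [6, Theorem 2.9] says that, under the smoothness, local convexity and parameter conditions recalled in Section 2, the method terminates for small $\delta$ and $x^\delta_{N(\delta)}\to x^+$ as $\delta\to0$.

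The proof in [6], which is the only one known to us, first obtains termination by contradiction. For $N(\delta)\to\infty$, it repeats the noise-free analysis for the last rejected iterate, including a decay estimate for the gradient of the misfit. It then passes to the accepted iterate by a stability estimate that needs bounded increments $v_{n+1}-v_n$. Bounded stopping indices get a second compactness argument.

We use the rejected iterates only to bound their penalty parameters. This gives termination and $v_{N(\delta)}=O(1/\delta)$ together. Moreover, a nonnegative function has derivative zero at its zeros, so $d_{y^\delta}(x^+)=o(\delta)$. Hence

$$v_{N(\delta)}\,d_{y^\delta}(x^+)\to0, \tag{3}$$

and the output can be compared directly with $x^+$. Neither convergence of the rejected iterates, nor decay of the misfit gradient, nor stability between consecutive iterates has to be proved.

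The ingredients have the following origins.

- Bounding a parameter through the last rejected candidate is familiar from the sequential discrepancy principle, see Hofmann and Mathé [8] and Anzengruber, Hofmann and Mathé [2]. These works concern exact Tikhonov minimizers and misfits that are powers of a norm.
- Relation (3) corresponds to the classical condition $\delta^2/\alpha\to0$ of Tikhonov regularization. Our compactness argument follows the classical pattern, see [4] or [1, Theorem 3]. Obmann and Haltmeier [9] study regularization with critical points in place of minimizers.
- In Lemma 2.3 we move a point along a segment into a ball where the functionals converge uniformly. This device is taken from Hjort and Pollard [7, Lemma 2].
- Testing with $x^+$, deducing norm convergence from the strong convexity of $R$, and finding stationary points as interior minimizers are steps that we share with [6].

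Section 2 contains the proof. The main result is Theorem 2.7, which depends only on the estimates (4)–(6) and Lemmas 2.3 and 2.4. Section 3 draws two consequences for the realization of the method. Appendix A shows that the cap on the tolerances cannot simply be omitted.

## 2. Convergence of the early stopped penalty method

We set $y^0:=y$ and abbreviate

$$d^\delta:=d_{y^\delta},\qquad f_n^\delta:=R+v_nd^\delta,\qquad f_n:=f_n^0 .$$

The method of [6] reads as follows.

> **Algorithm 1** (Penalty method).
> **Input:** $x_0^\delta=x_0$, constants $\tau,\delta>0$, and, for $n\ge1$, parameters $v_n$, tolerances $\varepsilon_n^\delta$ and sets $\mathcal U_n$.
> Start with $n=0$. While $d^\delta(x_n^\delta)>\tau\delta$, increase $n$ by one and pick any $x_n^\delta\in\mathcal U_n$ with $\|\nabla f_n^\delta(x_n^\delta)\|\le\varepsilon_n^\delta$.
> **Output:** the final index $N(\delta)$ and the iterate $x^\delta_{N(\delta)}$.

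As in [6], it is understood that a point can be picked at every step that is reached. We show in Section 3 that, for small $\delta$, this is ensured by discarding a fixed number of initial indices.

Call a differentiable functional $g$ *$\kappa$-convex* on a convex set $\mathcal U$ if

$$g(z)\ge g(x)+\langle\nabla g(x),z-x\rangle+\kappa\|z-x\|^2\quad\text{for all }x,z\in\mathcal U .$$

For $\kappa=0$ this is ordinary convexity.

**Assumption 2.1.**

- (A1) $R\colon X\to[0,\infty)$ is continuously Fréchet differentiable and $\mu$-convex on $X$ for some $\mu>0$.
- (A2) There is a continuously Fréchet differentiable $d\colon Y\times X\to[0,\infty)$ with $d_w=d(w,\cdot)$ for all $w\in Y$.
- (A3) $d_y$ is convex on a closed convex set $\mathcal U(y)\subset D(F)$, and $\emptyset\ne d_y^{-1}(0)\subset\operatorname{int}\mathcal U(y)$.
- (A4) We have $0<v_n\to\infty$. The sets $\mathcal U_n\supset\mathcal U(y)$ are closed and convex, and they equal $\mathcal U(y)$ from some index $K$ on. Each $f_n$ is $\mu_n$-convex on $\mathcal U_n$ for some $\mu_n>0$.
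- (A5) There is $\delta_0>0$ such that, for $0\le\delta\le\delta_0$, the functional $d^\delta$ is convex on $\mathcal U(y)$ and every $f_n^\delta$ is convex on $\mathcal U_n$.

**Remark 2.2.** The hypotheses of [6, Theorem 2.9] imply Assumption 2.1. In the labels of [6], (A1) consists of (R1) and (R2), and (A2) is part of (D4). Condition (A3) is (D2) for solvable data, and (A4) is U-compatibility.

For noisy data, [6] uses sets $\mathcal U_n^\delta$ on which $f_n^\delta$ is strongly convex. From an index $\bar K$ independent of small $\delta$, they equal a set $\mathcal U(y^\delta)$ on which $d^\delta$ is convex. It is also assumed there that $\mathcal U_n^\delta=\mathcal U_n$ for small $\delta$. Both sequences of sets are constant from $\max\{K,\bar K\}$ on, so one threshold $\delta_0$ serves all $n$, and $\mathcal U(y^\delta)=\mathcal U(y)$ for $\delta\le\delta_0$. This gives (A5).

From now on Assumption 2.1 holds, $0\le\delta\le\delta_0$, and all tolerances lie in a fixed interval $[0,E]$. We use three standard facts about Hilbert spaces [3, Chapter 3]:

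- bounded sequences have weakly convergent subsequences;
- closed convex sets are weakly closed;
- a continuous, convex, coercive functional on a nonempty closed convex set attains its minimum.

Since $d_y^{-1}(0)$ is closed and convex by (A3), problem (2) has a solution $x^+$. It is unique by (A1).

We begin with three estimates. The nonnegative function $d(\cdot,x^+)$ vanishes at $y$, so its derivative vanishes there too. Therefore

$$d^\delta(x^+)=o(\delta)\quad\text{as }\delta\to0. \tag{4}$$

By the convexity of $f_n^\delta$, a point $x\in\mathcal U_n$ with $\|\nabla f_n^\delta(x)\|\le\varepsilon$ satisfies

$$f_n^\delta(x)\le f_n^\delta(z)+\varepsilon\|x-z\|\quad\text{for all }z\in\mathcal U_n. \tag{5}$$

Take $z=x^+$ in (5), add $r:=\|x-x^+\|$ to both sides, and use $R(x^+)-R(x)\le\|\nabla R(x^+)\|r-\mu r^2$. With $a:=\|\nabla R(x^+)\|+E+1$ we obtain

$$\|x-x^+\|+v_n\big(d^\delta(x)-d^\delta(x^+)\big)\le ar-\mu r^2\le\frac{a^2}{4\mu}=:C. \tag{6}$$

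The first lemma lets us pass to weak limits while the data vary.

**Lemma 2.3.** *Let $\mathcal U$ be closed and convex, and let $x_j\in\mathcal U$ converge weakly to $\widetilde x$. Let $g$ be $\kappa$-convex on $\mathcal U$ with $\kappa\ge0$. Suppose that the functionals $g_j$ are convex on $\mathcal U$ and converge to $g$ uniformly on a ball around $\widetilde x$. Then there is $t>0$ with*

$$g(\widetilde x)+t\kappa\|x_j-\widetilde x\|^2\le g_j(x_j)+o(1)\quad\text{as }j\to\infty .$$

*Proof.* We have $\widetilde x\in\mathcal U$, and $(x_j)$ is bounded. Fix $t\in(0,1]$ so small that all points $w_j:=(1-t)\widetilde x+tx_j$ lie in the ball. Since $\langle\nabla g(\widetilde x),w_j-\widetilde x\rangle\to0$,

$$g(\widetilde x)+t^2\kappa\|x_j-\widetilde x\|^2\le g(w_j)+o(1)=g_j(w_j)+o(1)\le(1-t)g(\widetilde x)+tg_j(x_j)+o(1).$$

Subtract $(1-t)g(\widetilde x)$ and divide by $t$. $\square$

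The second lemma is the only compactness argument that we need.

**Lemma 2.4.** *Let $x_j\in\mathcal U_{n_j}$ satisfy (5) with $(n,\delta,\varepsilon)=(n_j,\delta_j,\varepsilon_j)$. Suppose that $\delta_j\to0$, $\varepsilon_j\to0$ and $\sup_jv_{n_j}\delta_j<\infty$. If $d^{\delta_j}(x_j)\to0$ or $n_j\to\infty$, then $x_j\to x^+$.*

*Proof.* By (4) we have $v_{n_j}d^{\delta_j}(x^+)\to0$. Thus (6) bounds both $x_j$ and $v_{n_j}d^{\delta_j}(x_j)$, so $d^{\delta_j}(x_j)\to0$ under either hypothesis. Moreover, (5) with $z=x^+$ gives

$$R(x_j)\le R(x^+)+o(1). \tag{7}$$

It suffices to show that every subsequence has a further subsequence converging to $x^+$. We may therefore assume that $x_j\rightharpoonup\widetilde x$, and that either $n_j\ge K$ for all $j$ or $n_j=n$ is constant. By (A2), $d$ is Lipschitz near $(y,\widetilde x)$. Hence $d^{\delta_j}\to d_y$ uniformly on a ball around $\widetilde x$.

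If $n_j\ge K$, then Lemma 2.3 on $\mathcal U(y)$ yields $d_y(\widetilde x)\le d^{\delta_j}(x_j)+o(1)$, so $d_y(\widetilde x)=0$. If $n_j=n$, then Lemma 2.3 on $\mathcal U_n$ and (5) with $z=\widetilde x$ yield

$$f_n(\widetilde x)+t\mu_n\|x_j-\widetilde x\|^2\le f_n^{\delta_j}(x_j)+o(1)\le f_n(\widetilde x)+o(1).$$

So $x_j\to\widetilde x$, and again $d_y(\widetilde x)=\lim_jd^{\delta_j}(x_j)=0$.

Thus $\widetilde x$ is feasible for (2). By (A1), weak convergence and (7),

$$R(\widetilde x)+\mu\|x_j-\widetilde x\|^2\le R(x_j)+o(1)\le R(x^+)+o(1).$$

As $x^+$ is the unique solution of (2), this forces first $\widetilde x=x^+$ and then $x_j\to x^+$. $\square$

The next two statements are by-products. Neither is used in the proof of Theorem 2.7.

**Proposition 2.5** (Existence of stationary points). *For each $B>0$ there is an index $M$ such that $f_n^\delta$ has a stationary point in $\mathcal U_n$ whenever $n\ge M$ and $v_n\delta\le B$.*

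*Proof.* Otherwise there are $n_j\to\infty$ and $\delta_j\le B/v_{n_j}$ for which no such point exists. The functional $f_{n_j}^{\delta_j}$ is continuous, convex and coercive on $\mathcal U_{n_j}$, so it has a minimizer $x_j$ there. This point satisfies (5) with $\varepsilon=0$. Lemma 2.4 gives $x_j\to x^+\in\operatorname{int}\mathcal U(y)$. For large $j$, the minimizer $x_j$ is therefore interior and hence stationary, a contradiction. $\square$

**Theorem 2.6** (Exact data; [6, Theorem 2.7]). *Assume (A1)–(A4). If $x_n\in\mathcal U_n$ and $\|\nabla f_n(x_n)\|\le\varepsilon_n\to0$, then $x_n\to x^+$.*

*Proof.* With $y^\delta:=y$, condition (A5) is automatic. Apply Lemma 2.4 with $n_j=j$ and $\delta_j=0$. $\square$

We come to the main result.

**Theorem 2.7** (Noisy data). *Let Assumption 2.1 hold and $\|y-y^\delta\|\le\delta$. Let $\tau>0$, $d_y(x_0)>0$ and $\varepsilon_n^\delta\in[0,E]$. Suppose that $v_{n+1}\le qv_n$ for some $q>1$ and all $n$. Then, for all sufficiently small $\delta>0$, Algorithm 1 terminates, whichever admissible iterates are picked. Moreover,*

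$$x^\delta_{N(\delta)}\to x^+\quad\text{as }\delta\to0$$

*provided that $\varepsilon^\delta_{N(\delta)}\to0$. In particular, convergence holds for $\varepsilon_n^\delta=\min\{\varepsilon_n,\delta\}$ with any positive sequence $(\varepsilon_n)$.*

*Proof.* Put $B:=2qC/\tau$. By continuity and (4), all sufficiently small $\delta>0$ satisfy

$$d^\delta(x_0)>\tau\delta,\qquad d^\delta(x^+)\le\tau\delta/2,\qquad v_1\delta\le B .$$

In particular, the loop is entered. If an iterate $x_n^\delta$ with $n\ge1$ is rejected, then $d^\delta(x_n^\delta)>\tau\delta$. So (6) gives $v_n\tau\delta/2\le C$, and hence $v_{n+1}\delta\le B$. Consequently,

$$v_n\delta\le B\quad\text{for every step }n\ge1\text{ that is reached.} \tag{8}$$

Since $v_n\to\infty$, the algorithm terminates. Its output satisfies (5), $v_{N(\delta)}\delta\le B$ and $d^\delta(x^\delta_{N(\delta)})\le\tau\delta$. Lemma 2.4 therefore applies along every sequence $\delta_j\to0$. $\square$

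**Remark 2.8.** Theorem 2.7 contains [6, Theorem 2.9]. The structural hypotheses were compared in Remark 2.2, and the remaining ones compare as follows.

(a) The condition $v_{n+1}-v_n\le V$ of [6] implies ours with $q=1+V/\min_nv_n$.

(b) In [6] one needs $\tau>\eta(y)$, where $\eta(y)\ge0$ bounds the norm of $\partial_yd$ at exact solutions. As observed before (4), this derivative is zero.

(c) The statement in [6] defines $\varepsilon_n^\delta=\min\{\varepsilon_n,\delta\}$ with $\varepsilon_n\to0$, but lists $(\varepsilon_n)$ among the inputs of the algorithm. The capped tolerances must be meant. They are used in Case 2 of the proof and in Algorithm 2 of [6], and without the cap the conclusion can fail, see Appendix A. Case 1 of that proof, where $N(\delta)\to\infty$, needs no cap. Theorem 2.7 covers this situation as well.

(d) We have not used the Lipschitz condition (R3) on $\nabla R$. Nor have we used strong convexity of $f_n^\delta$ for $\delta>0$, so its modulus may degenerate as $\delta\to0$.

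## 3. Consequences for the numerical realization

We keep the hypotheses of Theorem 2.7.

First, all steps can be executed after an index shift that does not depend on $\delta$. Take $M$ from Proposition 2.5 for $B=2qC/\tau$, and run Algorithm 1 with $(v_{n+M})$ and $(\mathcal U_{n+M})$. These sequences satisfy the same hypotheses with the same $C$ and $q$. For small $\delta$, estimate (8) gives $v_{n+M}\delta\le B$ whenever step $n$ is reached, and its derivation uses only the preceding iterate. Proposition 2.5 then supplies a stationary point, which is admissible for every tolerance.

Second, the implementation in [6, Section 3] uses $v_n=\beta^nv_0$ with $\beta>1$ for exact data. For noisy data it changes to $v_n=nv_0$ in order to keep the increments bounded. Theorem 2.7 also covers the geometric choice, for which (8) gives

$$N(\delta)\le\log_\beta\frac{B}{v_0\delta}$$

when $\delta$ is small. This bounds the number of outer steps only and says nothing about the cost of the inner optimization.

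## 4. Conclusion and Outlook

Under the hypotheses of Hämmerling and Rieder, the regularizing property of the inexact penalty method follows from the bound $v_{N(\delta)}=O(1/\delta)$ and one compactness lemma. The same lemma gives convergence for exact data and the existence of admissible iterates. We have not addressed convergence rates or the verification of local convexity for learned distances. It would also be of interest to test geometric penalty parameters on noisy seismic data.

## Appendix A. An example with uncapped tolerances

Let $X=\mathbb R^2$, $Y=\mathbb R$ and

$$F(s,u)=s,\qquad d(w,x)=\tfrac12\big(F(x)-w\big)^2,\qquad R(x)=\tfrac12\|x\|^2 .$$

Take $y=y^\delta=0$, $v_n=n$, $\varepsilon_n=1/n$, $\tau=1$ and $x_0=(1,0)$, and let all search sets be $X$. The hypotheses of [6, Theorem 2.9] hold, and $x^+=(0,0)$.

The point $x=(0,1)$ satisfies $\|\nabla f_1^\delta(x)\|=1=\varepsilon_1$ and $d^\delta(x)=0$. With the uncapped tolerances $\varepsilon_n$, Algorithm 1 may thus return $(0,1)$ for every $0<\delta<1/2$. These outputs do not converge to $x^+$.

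## References

[1] V. Albani, A. De Cezaro, and J. P. Zubelli, *On the choice of the Tikhonov regularization parameter and the discretization level: a discrepancy-based strategy*, arXiv:1410.6222.

[2] S. W. Anzengruber, B. Hofmann, and P. Mathé, *Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces*, Applicable Analysis, 93 (2014), pp. 1382–1400.

[3] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

[4] H. W. Engl, K. Kunisch, and A. Neubauer, *Convergence rates for Tikhonov regularisation of non-linear ill-posed problems*, Inverse Problems, 5 (1989), pp. 523–540.

[5] D. Hämmerling, L. Pieronek, and A. Rieder, *Learned distance functionals and the Landweber method for inverse problems with an application to full waveform inversion*, Inverse Problems, 42 (2026), p. 085007.

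[6] D. Hämmerling and A. Rieder, *Solving highly underdetermined inverse problems by an inexact penalty method and learned distances with an application to seismic imaging*, CRC 1173 Preprint 2026/45, Karlsruhe Institute of Technology, 2026.

[7] N. L. Hjort and D. Pollard, *Asymptotics for minimisers of convex processes*, arXiv:1107.3806.

[8] B. Hofmann and P. Mathé, *Parameter choice in Banach space regularization under variational inequalities*, Inverse Problems, 28 (2012), p. 104006.

[9] D. Obmann and M. Haltmeier, *Convergence analysis of critical point regularization with non-convex regularizers*, arXiv:2207.14480.
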